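# Dimension-free global optimization of sums of linear times convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems whose objective and constraints each consist of a convex function plus $m$ products of a linear and a convex function, with the linear factors shared between the functions. Suppose that the convex factors are 1-Lipschitz on a convex set of Euclidean radius $R$. Suppose also that the vector of linear factors stays in an $\ell_1$-ball of radius $L$, and that linear factors of nonlinear functions are nonnegative. We show that level $r$ of a hierarchy based on the Reformulation-Perspectification Technique (RPT) has error at most $LR/\sqrt r$, whatever the numbers of variables, products and constraints. Nonconvex constraints are satisfied up to the same order of error. We also give a branching strategy that uses only first-level relaxations and reaches accuracy $\varepsilon$ with $(2m)^{O(1+L^2R^2/\varepsilon^2)}$ convex problems. Under global quadratic growth, the dependence on $1/\varepsilon$ becomes logarithmic. Finally, for $LR/\varepsilon$ above an absolute constant and $m$ at most exponential in the dimension, we determine the first-order oracle complexity of the class up to a constant factor in the exponent. It is attained by the hierarchy, combined in low dimension with a covering.

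**Key words:** Reformulation-Perspectification Technique, nonconvex optimization, branch and bound, approximation scheme, oracle complexity.

## 1. Introduction

Bertsimas et al. (a) introduced RPT for problems whose nonconvex parts are sums of linear times convex (SLC) functions. The class is broad. It contains nonconvex quadratic problems and, after reformulation, sums of products of nonnegative convex functions and sums of ratios. RPT extends the technique of Sherali and Adams (1990) by replacing each product with a perspective function. It is combined with spatial branching, and has since been applied to polynomial optimization (Bertsimas et al., 2025).

The convergence proof of Bertsimas et al. (a) shrinks the nodes in every coordinate direction. An argument of this kind gives bounds that are exponential in the number of variables, and the authors name scalability as a key limitation of their method. We ask how hard the SLC class really is, and whether the dimension has to enter the exponent at all.

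Three kinds of guarantees are known for related problems.

* If the nonconvexity has fixed rank, a grid gives an approximation scheme (Vavasis, 1992; Mittal and Schulz, 2013). The cost is exponential in the rank.
* If one group of variables lies in a simplex, it can be replaced by a small sample (Bomze and de Klerk, 2002; Lipton et al., 2003). For a single bilinear function and suitable norms, the sample size is of order $1/\varepsilon^2$, independently of the dimension (Barman, 2015; Brandão and Harrow, 2015). For systems of polynomial inequalities it grows with the size of the system (Deligkas et al., 2022). The argument needs the sample to approximate the functions uniformly. For convex factors, no sample of dimension-free size does so (Shalev-Shwartz et al., 2010; Feldman, 2016).
* Hierarchies for bilinear problems can be analyzed by conditioning (Barak et al., 2011; Brandão and Harrow, 2013; Berta et al., 2022). Zeiss et al. (2026) obtain the rate $O(1/\sqrt r)$ for separately affine objectives over two convex bodies. Their constant depends on the bodies, and each constraint may involve only one body. They leave finite rates for coupled constraints open.

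We allow nonsmooth convex factors, arbitrary joint convex constraints, and any number of nonconvex constraints. Our starting point is that one quantity bounds the RPT error of all these functions simultaneously. It is the average distance between the relaxed solution and the candidate solutions that RPT produces. In a hierarchy, the candidates form a bounded martingale, so this distance cannot remain large. In a branching scheme, a large distance yields $2m$ deep cuts, at least one of which keeps an optimal solution.

Let $L$ and $R$ be as in the abstract, and put $\nu=(LR/\varepsilon)^2$. Items 1–3 below concern minimizing the maximum of the SLC functions over a compact convex set. Problems with nonconvex constraints reduce to this form by bisection, with an allowed constraint violation of $\varepsilon$. Our contributions are the following.

1. We define an RPT hierarchy whose level $r$ has at most $(2m+1)^r$ blocks and error at most $LR/\sqrt r$ (Theorem 1). The constant is sharp. For fixed $\nu$, one convex problem of polynomial size therefore gives an $\varepsilon$-optimal solution.
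2. We give a spatial branching strategy with at most $2(2m)^{4\nu}$ nodes (Theorem 2). A randomized variant replaces $m$ by a parameter that is at most the number of variables plus one (Theorem 3).
3. Under global quadratic growth with condition number $\kappa$, a logarithmic number of relaxations of the fixed level $\lceil16\kappa^2\rceil$ suffices (Theorem 4).
4. We determine the oracle complexity in the Euclidean case up to a constant in the exponent (Theorem 5). This holds for all $\nu$ above an absolute constant and all $2\le m\le 2^n$, where $n\ge2$ is the dimension seen by the convex factors. For fixed $\nu$ and large $m\le n$, the complexity is $m^{\Theta(\nu)}$. Under the Gap Exponential Time Hypothesis, an exponent of order $\nu$ is also necessary for explicit bilinear programs (Theorem 6).

Theorems 1 and 2 hold for general norms. Our proofs use known tools: conditioning, the perceptron argument (Novikoff, 1962), and the distance-generating functions and hidden bumps of Nemirovski and Yudin (1983). To our knowledge, their combination with RPT and the resulting bounds for the SLC class are new.

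Section 2 states the problem. Section 3 presents the hierarchy and the branching strategy, and Section 4 gives an example. Section 5 contains two improvements, and Section 6 the complexity analysis. Section 7 discusses special cases, and Section 8 concludes.

**Notation.** The unit simplex in $\mathbb R^J$ is $\Delta_J$, the unit vectors are $e_j$, and $\|\cdot\|_*$ is the dual norm of $\|\cdot\|$. For a multi-index $\alpha$ we write $|\alpha|=\sum_j\alpha_j$, and $\binom{|\alpha|}{\alpha}$ is the multinomial coefficient. For a compact set $\mathcal C$ we have $0\cdot\mathcal C=\{0\}$, and the perspective of a function on $\mathcal C$ is zero at the origin. The symbol $\log$ has base 2. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2. Generic problem formulation

We consider a feasible problem

$$
\mathrm{OPT}=\min\{f_0(x): x\in\mathcal X,\ f_k(x)\le0,\ k=1,\dots,K\},\tag{1}
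$$

where $\mathcal X\subseteq\mathbb R^{n_x}$ and

$$
f_k(x)=c_{0k}(x)+\sum_{i=1}^m\ell_i(x)\,c_{ik}(Bx),\qquad k=0,\dots,K.
$$

The functions $\ell_i$ are affine, and $B\in\mathbb R^{n\times n_x}$. We write $z=Bx$. Every SLC problem has this form: take $B=I$, list all linear factors, and allow $c_{ik}=0$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and a compact convex set $\mathcal Z\supseteq B\mathcal X$.

**Assumption 1.** The set $\mathcal X$ is compact and convex. Each $c_{0k}$ is convex and continuous on $\mathcal X$.

**Assumption 2.** The indices $i$ are divided into two groups. For $i\in\mathcal I_+$, we have $\ell_i\ge0$ on $\mathcal X$, and all $c_{ik}$ are convex and 1-Lipschitz on $\mathcal Z$. For $i\notin\mathcal I_+$, all $c_{ik}$ are affine and 1-Lipschitz on $\mathbb R^n$. We know $\bar\ell\in\mathbb R^m$ and $L>0$ such that $\|\ell(x)-\bar\ell\|_1\le L$ on $\mathcal X$.

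**Assumption 3.** We know a continuous function $\psi$ on $\mathcal Z$ with $\max\psi-\min\psi\le R^2/2$ that is 1-strongly convex, that is,

$$
\psi((1-s)y+sy')\le(1-s)\psi(y)+s\psi(y')-\tfrac12s(1-s)\|y-y'\|^2,\qquad s\in[0,1].\tag{2}
$$

The sign condition is that of Bertsimas et al. (a). The Lipschitz constant 1 is a normalization, since other constants can be moved into $\ell_i$. No Lipschitz bound is placed on the $c_{0k}$.

In the *Euclidean case*, the norm is $\|\cdot\|_2$, the set $\mathcal Z$ lies in a ball with center $z_0$ and radius $R$, and $\psi(z)=\frac12\|z-z_0\|_2^2$. If instead $\mathcal Z=\Delta_n$ with the $\ell_1$-norm, the negative entropy gives $R^2=2\ln n$.

**Example 1 (Sums of products of convex functions).** Consider terms $\varphi_i(x)c_{ik}(Bx)$ in which $\varphi_i\ge0$ is convex and continuous, and $c_{ik}\ge0$ is convex and 1-Lipschitz. Suppose that $\sum_i\varphi_i(x^*)\le L$ at some optimal solution $x^*$. Replace $\varphi_i$ by a variable $\tau_i$, and add the constraints $\varphi_i(x)\le\tau_i$ and $\sum_i\tau_i\le L$. Then Assumption 2 holds with $\bar\ell=0$, and no Lipschitz bound on $\varphi_i$ is needed. Taking $\varphi_i$ to be the reciprocal of a positive concave function gives sums of ratios. □

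**Example 2 (Decision-dependent probabilities).** Suppose that scenario $i$ occurs with a probability that is affine in $x$, and has a convex $G$-Lipschitz cost. The expected cost is then SLC with $L=G$, however strongly the probabilities depend on $x$. This is the performative risk of Perdomo et al. (2020) for finitely many outcomes and an affine distribution map. □

We call $x\in\mathcal X$ an *$\varepsilon$-solution* of (1) if $f_0(x)\le\mathrm{OPT}+\varepsilon$ and $f_k(x)\le\varepsilon$ for $k\ge1$. It is convenient to work with the problem

$$
g^*=\min_{x\in\mathcal X}g(x),\qquad g(x)=\max_{0\le k\le K}f_k(x).\tag{3}
$$

For $K=0$ this is (1). In general we have the following reduction.

**Lemma 1.** *Let $|f_0|\le\Gamma$ on $\mathcal X$, with $\Gamma\ge\varepsilon$. An $\varepsilon$-solution of (1) can be found by solving $O(\log(2\Gamma/\varepsilon))$ problems of the form (3) to accuracy $\varepsilon/2$, each with $f_0$ shifted by a constant.*

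*Proof.* Let $x_\gamma$ be an $\varepsilon/2$-optimal solution for $g_\gamma=\max\{f_0-\gamma,f_1,\dots,f_K\}$. Accept $\gamma$ if $g_\gamma(x_\gamma)\le\varepsilon/2$. Every $\gamma\ge\mathrm{OPT}$ is accepted. Bisect $[-\Gamma,\Gamma]$, keeping the upper endpoint accepted and the lower endpoint at most OPT. Once the length is at most $\varepsilon/2$, the point belonging to the upper endpoint is an $\varepsilon$-solution. □

## 3. The RPT hierarchy and a new branching strategy

We first express the linear factors through weights in a simplex, and multiply by these weights only. The resulting relaxation is then tightened in one of two ways: by further multiplication, or by branching.

### 3.1. Preprocessing step

We introduce $p\in\Delta_{2m}$ with

$$
\ell_i(x)=\bar\ell_i+L(p_i-p_{m+i}),\qquad i=1,\dots,m.\tag{4}
$$

Every $x\in\mathcal X$ admits such a $p$. Indeed, take the positive and negative parts of $(\ell(x)-\bar\ell)/L$, and add any remaining mass in equal amounts to $p_i$ and $p_{m+i}$.

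### 3.2. Reformulation and perspectification

We linearize $p_jz$ by $V_j\in\mathbb R^n$. By (4), the product $\ell_i(x)z$ is then linearized by

$$
U_i=\bar\ell_iBx+L(V_i-V_{m+i}).
$$

Let $\mathcal W$ be the set of all $w=(x,p,V)$ with $x\in\mathcal X$ and $p\in\Delta_{2m}$ that satisfy (4) and

$$
\sum_jV_j=Bx,\qquad V_j\in p_j\mathcal Z\ \ (j\le2m),\qquad U_i\in\ell_i(x)\mathcal Z\ \ (i\in\mathcal I_+).
$$

This set is compact and convex. Define

$$
F_k(w)=c_{0k}(x)+\sum_{i=1}^m\ell_i(x)\,c_{ik}\!\left(\frac{U_i}{\ell_i(x)}\right),\qquad F=\max_kF_k.
$$

For $i\notin\mathcal I_+$ and $c_{ik}(z)=a^\top z+b$, the $i$-th term means $a^\top U_i+b\,\ell_i(x)$. The function $F$ is convex and continuous on $\mathcal W$.

A *lift* of $x\in\mathcal X$ is a point $w=(x,p,V)$ with $p\in\Delta_{2m}$ satisfying (4) and $V_j=p_jBx$. Every lift lies in $\mathcal W$ and has $F(w)=g(x)$. This is a partial RPT relaxation: it needs neither the matrix $xx^\top$ nor a semidefinite constraint.

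For $y\in\mathbb R^n$, put

$$
\delta_y(w)=\sum_j\|V_j-p_jy\|,\qquad\delta(w)=\delta_{Bx}(w).
$$

**Lemma 2.** *For every $w=(x,p,V)\in\mathcal W$ and every $y\in\mathbb R^n$,*

$$
|F(w)-g(x)|\le L\,\delta(w)\qquad\text{and}\qquad\delta(w)\le2\,\delta_y(w).
$$

*Proof.* By Assumption 2, the $i$-th terms of $F_k(w)$ and $f_k(x)$ differ by at most $\|U_i-\ell_i(x)z\|$, for every $k$. By (4),

$$
U_i-\ell_i(x)z=L\big[(V_i-p_iz)-(V_{m+i}-p_{m+i}z)\big].
$$

Summing over $i$ gives the first inequality. Next, $z-y=\sum_j(V_j-p_jy)$, so $\|z-y\|\le\delta_y(w)$. Hence $\delta(w)\le\delta_y(w)+\|z-y\|\le2\delta_y(w)$. □

### 3.3. The hierarchy

Fix an integer $r\ge1$. For $\alpha\in\mathbb N^{2m}$ with $|\alpha|\le r$, we linearize $p^\alpha$ by $\lambda_\alpha$ and $p^\alpha x$ by $x_\alpha$. For $|\alpha|\le r-1$, the product $p^\alpha w$ is then linearized by

$$
w_\alpha=\big(x_\alpha,\ (\lambda_{\alpha+e_j})_j,\ (Bx_{\alpha+e_j})_j\big).
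$$

The relaxation of level $r$ is

$$
\begin{aligned}
v_r=\min\quad&\sum_{|\alpha|=r-1}\binom{|\alpha|}{\alpha}\lambda_\alpha F(w_\alpha/\lambda_\alpha)\\
\text{s.t.}\quad&\lambda_0=1,\\
&(\lambda_\alpha,x_\alpha)=\textstyle\sum_j(\lambda_{\alpha+e_j},x_{\alpha+e_j}),\quad w_\alpha\in\lambda_\alpha\mathcal W,&&|\alpha|\le r-1,\\
&\lambda_\alpha\ge0,\quad x_\alpha\in\lambda_\alpha\mathcal X,&&|\alpha|\le r.
\end{aligned}\tag{5}
$$

This is a convex problem with $\binom{2m+r}{r}\le(2m+1)^r$ blocks of $n_x+1$ variables. Its *candidate solutions* are the points $x_\alpha/\lambda_\alpha\in\mathcal X$ with $|\alpha|\le r-1$ and $\lambda_\alpha>0$. They extend the candidates of Bertsimas et al. (a, Section 3.4).

**Theorem 1.** *Let Assumptions 1–3 hold. Every feasible solution of (5) with objective value $v$ has a candidate $\hat x$ with $g(\hat x)\le v+LR/\sqrt r$. Moreover,*

$$
v_r\le g^*\le v_r+\frac{LR}{\sqrt r}.
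$$

*Proof.* Given a lift of $x$, the choice $\lambda_\alpha=p^\alpha$, $x_\alpha=p^\alpha x$ is feasible and has value $g(x)$. Hence $v_r\le g^*$. It remains to prove the first claim, which we do in three steps.

*Step 1: a martingale.* Draw indices $j_1,\dots,j_r$ such that each initial sequence $(j_1,\dots,j_t)$ has probability $\lambda_{\alpha_t}$, where $\alpha_t=e_{j_1}+\dots+e_{j_t}$. The equalities in (5) make these probabilities consistent. Put

$$
x^t=x_{\alpha_t}/\lambda_{\alpha_t},\quad z^t=Bx^t\quad(t\le r),\qquad w^t=w_{\alpha_t}/\lambda_{\alpha_t}\quad(t\le r-1).
$$

The same equalities show that $(z^t)$ is a martingale in $\mathcal Z$. They also give $w_\alpha=\sum_jw_{\alpha+e_j}$ for $|\alpha|\le r-2$, so $(w^t)$ is a martingale in $\mathcal W$. By Jensen's inequality,

$$
\mathbb EF(w^t)\le\mathbb EF(w^{r-1})=v,\qquad t\le r-1.
$$

*Step 2: the error is the martingale increment.* The entry $p_j$ of $w^t$ is the conditional probability that $j_{t+1}=j$. The entry $V_j$ equals $p_j$ times the value of $z^{t+1}$ on that event, and it is zero if $p_j=0$. Therefore

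$$
\delta(w^t)=\mathbb E\big[\|z^{t+1}-z^t\|\ \big|\ j_1,\dots,j_t\big].
$$

*Step 3: the increments are small on average.* Apply (2) with $y=z^t$ and $y'=z^{t+1}$, and take conditional expectations. By Jensen's inequality, the left-hand side is at least $\psi(z^t)$. Dividing by $s$ and letting $s\to0$ gives

$$
\mathbb E\psi(z^{t+1})-\mathbb E\psi(z^t)\ge\tfrac12\,\mathbb E\|z^{t+1}-z^t\|^2.
$$

Summing over $t$, we get $\sum_{t<r}\mathbb E\|z^{t+1}-z^t\|^2\le R^2$. Step 2 and the Cauchy–Schwarz inequality now give $\frac1r\sum_{t<r}\mathbb E\delta(w^t)\le R/\sqrt r$. By Lemma 2 and Step 1,

$$
\frac1r\sum_{t<r}\mathbb Eg(x^t)\le v+\frac{LR}{\sqrt r}.
$$

The left-hand side is an average of $g$ over candidates, so some candidate satisfies the bound. □

### 3.4. Spatial branching

We now show that first-level relaxations also suffice, provided that the branching hyperplanes are taken from a dual solution. For a reference point $y\in\mathbb R^n$, consider the convex problem

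$$
\theta(y)=\min_{w\in\mathcal W}\ F(w)+2L\,\delta_y(w).\tag{6}
$$

It has $O(n_x+mn)$ variables.

**Lemma 3.** *The $x$-component $x(y)$ of a minimizer of (6) satisfies $g(x(y))\le\theta(y)$. Moreover, (6) has dual multipliers $u_1,\dots,u_{2m}$ with $\|u_j\|_*\le1$ such that*

$$
g(x)+2L\sum_jp_j\,u_j^\top(Bx-y)\ge\theta(y)\tag{7}
$$

*for every $x\in\mathcal X$ and every $p\in\Delta_{2m}$ satisfying (4).*

*Proof.* The first claim follows from Lemma 2. For the second, write $\delta_y(w)$ as the maximum of $\sum_ju_j^\top(V_j-p_jy)$ over $\|u_j\|_*\le1$. Both this set and $\mathcal W$ are compact and convex. By the minimax theorem, there is a $u$ such that

$$
F(w)+2L\sum_ju_j^\top(V_j-p_jy)\ge\theta(y)\qquad\text{for all }w\in\mathcal W.
$$

Evaluating this inequality at a lift of $x$ gives (7). □

**Algorithm 1 (Branching on dual multipliers).** Set $\eta=\varepsilon/(2L)$, and start with the single node $\mathcal Z$. While an unprocessed node $\mathcal C$ exists:

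1. Compute $y=\arg\min_{\mathcal C}\psi$.
2. Solve (6), and record $x(y)$ and the multipliers $u_j$.
3. For $j=1,\dots,2m$, create the child $\{z\in\mathcal C:u_j^\top(z-y)\ge\eta\}$, unless it is empty.

Return the recorded point $\hat x$ with the smallest value of $g$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\nu=(LR/\varepsilon)^2$. Algorithm 1 returns $\hat x\in\mathcal X$ with $g(\hat x)\le g^*+\varepsilon$. Its tree has depth at most $4\nu$, and hence at most $2(2m)^{4\nu}$ nodes.*

*Proof.* Let $y$ and $y'$ be the reference points of a node $\mathcal C$ and of one of its children. Then $\|y'-y\|\ge u_j^\top(y'-y)\ge\eta$. Since $y$ minimizes $\psi$ over the convex set $\mathcal C$, which contains $y'$, inequality (2) gives $\psi(y')\ge\psi(y)+\eta^2/2$. The depth is therefore at most $R^2/\eta^2=4\nu$.

Now suppose that some $x\in\mathcal X$ has $g(x)<g(\hat x)-\varepsilon$. At every node we have $\theta(y)\ge g(\hat x)>g(x)+\varepsilon$. By (7), $\sum_jp_ju_j^\top(Bx-y)>\eta$, so $u_j^\top(Bx-y)>\eta$ for some $j$. Thus every node that contains $Bx$ has a child that contains $Bx$. The root contains $Bx$, and this contradicts the depth bound. □

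**Remark 1.** The proof only uses (7) for points of the current node. Hence $\mathcal W$ may be replaced by any nonempty compact convex subset that contains the lifts of these points. In particular, further RPT products and semidefinite constraints may be added. If (6) is solved with duality gap $\varepsilon'$, the same proof gives accuracy $\varepsilon+\varepsilon'$.

## 4. A simple example

We show that the constant in Theorem 1 cannot be improved for relaxation (5). Consider

$$
\min\{-a^\top z:\ a\in[-1/m,1/m]^m,\ \|z\|_2\le1\},
$$

with $\ell_i=a_i$ and $c_{i0}(z)=-z_i$. Here $\bar\ell=0$, $L=R=1$ and $g^*=-1/\sqrt m$.

Draw $j_1,\dots,j_r$ independently and uniformly from $\{1,\dots,2m\}$. Read the outcome $i$ as coordinate $i$ with sign $+1$, and the outcome $m+i$ as coordinate $i$ with sign $-1$. Let $\zeta_i$ be $1/\sqrt r$ times the sign of the sum of the signs drawn for coordinate $i$. The vector $\zeta$ does not depend on the order of the draws. It has at most $r$ nonzero entries, so $\|\zeta\|_2\le1$.

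Set $\lambda_\alpha=(2m)^{-|\alpha|}$ and $x_\alpha=\lambda_\alpha\big(0,\mathbb E[\zeta\mid\alpha_{|\alpha|}=\alpha]\big)$. This solution is feasible for (5). Its value is $-\mathbb E[\sigma\zeta_i]$, where $(i,\sigma)$ is the last draw. With probability at least $1-(r-1)/m$, coordinate $i$ was not drawn earlier, and then $\sigma\zeta_i=1/\sqrt r$. Hence

$$
g^*-v_r\ge\frac1{\sqrt r}\left(1-\frac{2(r-1)}m\right)-\frac1{\sqrt m}.
$$

As $m\to\infty$, the right-hand side tends to $LR/\sqrt r$.

## 5. Improving the approach

Throughout this section we consider the Euclidean case.

### 5.1. Removing the dependence on the number of products

The children in Algorithm 1 can be sampled instead of enumerated. We use weights in the spirit of Langberg and Schulman (2010). Put

$$
\omega_i=\max_{x\in\mathcal X}\frac{|\ell_i(x)-\bar\ell_i|}{L},\qquad S=\sum_i\omega_i,\qquad q_i=q_{m+i}=\frac{\omega_i}{2S}.
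$$

We assume $S>0$, since otherwise the problem is convex.

A *walk* starts at $y^0=z_0$. At step $t$ it solves (6) at $y^t$, records $x(y^t)$, draws $j$ from $q$, and sets $y^{t+1}=y^t+\eta u_j$. As before, $\eta=\varepsilon/(2L)$.

**Theorem 3.** *Let Assumptions 1–3 hold in the Euclidean case, and let $T=\lceil8\nu\rceil$. With probability at least $1-1/e$, one of $\lceil2(2S+1)^T\rceil$ independent walks of $T$ steps records a point with $g\le g^*+\varepsilon$. Moreover, $S\le\min\{m,n_x+1\}$.*

*Proof.* Let $x^*$ be optimal, and put $z^*=Bx^*$ and $\xi=(\ell(x^*)-\bar\ell)/L$. Define

$$
p_i=\xi_i^++(1-\|\xi\|_1)q_i,\qquad p_{m+i}=\xi_i^-+(1-\|\xi\|_1)q_{m+i}.
$$

Then $p\in\Delta_{2m}$ satisfies (4) at $x^*$, and $p_j\le(2S+1)q_j$ for all $j$.

First consider a walk that draws from $p$ instead of $q$. Let $\tau$ be the first time at which $\theta(y^t)\le g^*+\varepsilon$. For $t<\tau$, inequality (7) gives $\sum_jp_ju_j^\top(z^*-y^t)>\eta$, and so

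$$
\mathbb E\big[\|y^{t+1}-z^*\|_2^2\ \big|\ y^0,\dots,y^t\big]\le\|y^t-z^*\|_2^2-2\eta^2+\eta^2.
$$

It follows that $\mathbb E\min\{\tau,T\}\le R^2/\eta^2=4\nu$, and hence $\tau<T$ with probability at least $1/2$.

Every sequence of $T$ draws is at least $(2S+1)^{-T}$ times as likely under $q$ as under $p$. One actual walk therefore succeeds with probability at least $\frac12(2S+1)^{-T}$. This proves the first claim.

Since $\omega_i\le1$, we have $S\le m$. The vectors $(\ell(x)-\bar\ell)/L$ lie in the unit ball of a subspace of $\ell_1^m$ of dimension at most $n_x+1$. By Auerbach's lemma, this subspace has a basis of unit vectors $b^1,b^2,\dots$ in which every point of its unit ball has coefficients in $[-1,1]$. Thus $\omega_i\le\sum_l|b^l_i|$, and summing over $i$ gives $S\le n_x+1$. □

We may always choose $L=\sum_i\max_{\mathcal X}|\ell_i-\bar\ell_i|$, which gives $S=1$. With $\nu$ computed from this $L$, the number of convex problems is $2^{O(1+\nu)}$. It then depends on none of $m$, $n$, $n_x$ and $K$.

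### 5.2. Linear convergence under quadratic growth

The error bound of Theorem 1 is a product of two radii. It therefore decreases quadratically when the region shrinks. Define

$$
\operatorname{dist}(x,x')=\max\left\{\frac{\|\ell(x)-\ell(x')\|_1}{L},\ \frac{\|Bx-Bx'\|_2}{R}\right\},
$$

and let $\mathcal X^*$ be the optimal set of (3).

**Theorem 4.** *Let Assumptions 1–3 hold in the Euclidean case. Suppose that, for a known $\mu>0$,*

$$
g(x)-g^*\ge\mu\min_{x^*\in\mathcal X^*}\operatorname{dist}(x,x^*)^2\qquad\text{for all }x\in\mathcal X.
$$

*Put $\kappa=LR/\mu$. Then $s$ successive relaxations of level $\lceil16\kappa^2\rceil$ produce a point $x^s\in\mathcal X$ with $g(x^s)\le g^*+\mu4^{-s}$.*

*Proof.* By Theorem 1, the first relaxation has error at most $LR/(4\kappa)=\mu/4$. Suppose that $x^s$ satisfies the bound. By the growth condition, the convex set

$$
\mathcal X_s=\{x\in\mathcal X:\operatorname{dist}(x,x^s)\le2^{-s}\}
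$$

contains an optimal solution. On $\mathcal X_s$ we can take $\bar\ell=\ell(x^s)$, and intersect $\mathcal Z$ with the ball of radius $2^{-s}R$ around $Bx^s$. The assumptions then hold with parameters $2^{-s}L$ and $2^{-s}R$. Theorem 1 now yields $x^{s+1}$ with error at most $4^{-s}\mu/4$. □

Neither smoothness nor uniqueness of the optimal solution is needed. For bounded $\kappa$, accuracy $\varepsilon<\mu$ takes $O(1+\log(\mu/\varepsilon))$ convex problems of polynomial size.

## 6. Complexity analysis

### 6.1. Oracle complexity

We again consider the Euclidean case. The data $\mathcal X$, $\mathcal Z$, $B$, $\ell$, $\bar\ell$, $L$ and $R$ are known, as is a number $\Gamma\ge\varepsilon$ that bounds all $|f_k|$ on $\mathcal X$. The convex functions are assumed to have subgradients, and are given by an oracle. A call at $(x,z)\in\mathcal X\times\mathcal Z$ returns the value and a subgradient of every $c_{0k}$ at $x$ and of every $c_{ik}$ at $z$. For affine factors it returns the gradient.

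Let $\mathcal P(m,n,\nu)$ be the class of instances of (1) with at most $m$ linear factors, with $z\in\mathbb R^n$, and with $(LR/\varepsilon)^2\le\nu$. Define

$$
d=\min\{m,n\},\qquad s=\frac d{\log(2m/d)},\qquad t=\min\{\nu,s\},
$$

$$
H=t\,\log\frac{2m}t\,\log\frac{2\nu}t.
$$

**Theorem 5.** *There is an absolute constant $C$ such that the following statements hold whenever $n\ge2$, $2\le m\le2^n$ and $\nu\ge C$.*

*(a) A deterministic algorithm finds an $\varepsilon$-solution of every instance in $\mathcal P(m,n,\nu)$ with $2^{O(H)}n_x\log^2(2\Gamma/\varepsilon)$ oracle calls.*

*(b) Every randomized algorithm that finds an $\varepsilon$-solution with probability at least $1/2$ on every instance in $\mathcal P(m,n,\nu)$ needs $2^{\Omega(H)}$ calls in the worst case. This holds already for $K=0$, $n_x\le m$, $\Gamma=2\varepsilon$ and linear $c_{i0}$.*

There are two regimes. For $\nu\le s$ we have $H=\nu\log(2m/\nu)$, and the dimension $n$ does not appear. For $\nu\ge s$ we have $H=\Theta(d\log(2\nu/s))$, and the complexity is exponential in $\min\{m,n\}$.

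*Proof.* We first record the inequalities

$$
1\le s\le d\le s\log\frac{2m}s,\qquad\log(2m)\le t\log\frac{2m}t\le3d.\tag{8}
$$

Put $\beta=\log(2m/d)\ge1$. If $d=m$, then $s=m$. If $d=n$, then $\beta\le1+n-\log n\le n$. In both cases $s\ge1$, and hence $1\le t\le m$. Also, $\log(2m/s)=\beta+\log\beta$ lies between $\beta$ and $2\beta$. This gives the first chain, and it gives

$$
t\log(2m/t)\le2t\beta+t\log(s/t)\le3d.
$$

Finally, $t\log(2m/t)$ is concave in $t$, and it is at least $\log(2m)$ at both $t=1$ and $t=m$. This proves (8). The same concavity argument gives $t\log(2\nu/t)\ge\log(2\nu)$. Thus both $m$ and $\nu$ are at most $2^H$.

*Part (a).* By Lemma 1, it suffices to solve (3) to accuracy $\varepsilon/2$. We use relaxations (5) with error at most $\varepsilon/4$, and solve them to accuracy $\varepsilon/4$. There are three cases.

* If $\nu\le s$, use level $r=\lceil16t\rceil$. The number of blocks is at most $(e(1+2m/r))^r=2^{O(t\log(2m/t))}$.
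* If $\nu>s$ and $d=m$, use level $r=\lceil16\nu\rceil$. Here $t=m$, and the number of blocks is at most $(e(1+r/(2m)))^{2m}=2^{O(m\log(2\nu/m))}$.
* If $\nu>s$ and $d=n<m$, cover the ball containing $\mathcal Z$ by at most $(3\sqrt{\nu/t})^n$ balls of radius $R\sqrt{t/\nu}$. Restrict $Bx$ to each of these balls in turn, and use level $\lceil16t\rceil$. By (8), $n\le t\log(2m/t)$, so the number of balls is $2^{O(H)}$.

In every case there are $2^{O(H)}$ relaxations with $2^{O(H)}$ blocks each. Each relaxation minimizes a convex function over a known compact convex set of dimension at most $2^{O(H)}n_x$. By Lemma 2, this function is bounded in absolute value by $2\Gamma+2LR$.

The center-of-gravity method (Nemirovski and Yudin, 1983) therefore needs $2^{O(H)}n_x\log(2\Gamma/\varepsilon)$ evaluations of the value and a subgradient. It evaluates only at relative interior points. At such a point, each denominator of a nonlinear perspective is positive, unless it vanishes on the whole feasible set, in which case the term is dropped. One evaluation thus takes $O(m)$ oracle calls per block. Comparing the candidates takes one further call per block.

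*Part (b).* The proof has three steps.

*Step 1: writing a concave quadratic with a small value of $LR$.* Let $M$ and $b$ be positive integers, and put $D=Mb$. Introduce a variable $x_{i\sigma}$ for each $i\le M$ and each $\sigma\in\{-1,1\}^b$ with $\sigma_1=1$. Let

$$
\mathcal X=\Big\{x:\sum_\sigma|x_{i\sigma}|\le1,\ i\le M\Big\},\qquad z^{(i)}=\sum_\sigma x_{i\sigma}\sigma.\tag{9}
$$

The vector $z=Bx=(z^{(1)},\dots,z^{(M)})$ ranges over the whole cube $\mathcal Z=[-1,1]^D$. Moreover,

$$
-\|z\|_2^2=\sum_{i,\sigma}\big(\sqrt b\,x_{i\sigma}\big)\left(-\frac{\sigma^\top z^{(i)}}{\sqrt b}\right).\tag{10}
$$

There are $M2^{b-1}$ products, and their second factors are linear and 1-Lipschitz. We can take $L=M\sqrt b$ and $R=\sqrt D$, so that $LR=D\sqrt M$.

*Step 2: hiding the optimal solution.* For $\rho>0$, put $a=\rho\sqrt D$ and $\varepsilon=a^2/8$. Then $(LR/\varepsilon)^2=64M/\rho^4$. Define

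$$
h(y)=\frac{\max\{a^2-\|y\|_2^2,\,0\}^2}{4a^2}.
$$

This function is continuously differentiable, and it vanishes for $\|y\|_2\ge a$. For $\|y\|_2<a$, its Hessian is at most $2yy^\top/a^2\preceq2I$. Hence, for each $v\in\mathcal Z$, the function

$$
c_{00}(x)=\|Bx\|_2^2-h(Bx-v)
$$

is convex. Adding (10) gives the objective $f_0(x)=-h(Bx-v)$, whose minimum is $-2\varepsilon$. Every $\varepsilon$-solution satisfies $\|Bx-v\|_2<a$. Outside this ball, the answers of the oracle do not depend on $v$.

Choose a maximal set of $N$ points $v\in\mathcal Z$ at mutual distance at least $2a$. The balls of radius $2a$ around these points cover the cube. Each has volume at most $(2\rho\sqrt{2\pi e})^D$, so $N\ge(5\rho)^{-D}$.

Consider an algorithm that makes at most $Q$ calls. Fix its random bits, and answer its calls as if $h$ were zero. Its calls and its output meet at most $Q+1$ of the $N$ disjoint open balls of radius $a$. For every other $v$, the algorithm runs in the same way and fails. Averaging over $v$ and the random bits shows that $Q\ge N/2-1$.

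*Step 3: choosing the parameters.* Take $C=10^{10}$ and

$$
M=\lceil t/C\rceil,\qquad b=\min\{\lfloor\log(2m/M)\rfloor,\lfloor n/M\rfloor\},\qquad\rho=(64M/\nu)^{1/4}.
$$

Since $M\le t\le d$, we have $b\ge1$. Also $M2^{b-1}\le m$, $D\le n$ and $(LR/\varepsilon)^2=\nu$. After padding $z$ with zeros, the instances belong to $\mathcal P(m,n,\nu)$. By (8),

$$
D\ge\tfrac12\min\{M\log(2m/M),\,n\}\ge\frac t{2C}\log\frac{2m}t.
$$

Finally, $\nu/M\ge C/2\ge2\cdot40000^2$, and so

$$
N\ge\left(\frac\nu{40000M}\right)^{D/4}\ge\left(\frac{2\nu}M\right)^{D/8}\ge\left(\frac{2\nu}t\right)^{D/8}=2^{\Omega(H)}.
$$

The first of these inequalities also gives $N>18$. Hence $Q\ge N/2-1\ge\sqrt N$. □

**Remark 2.** Steps 1 and 2 with $b=1$ and $\rho=1/10$ give $N\ge2^M$. This has three consequences.

* These instances have $S=1$ and $\nu=\Theta(M)$. The exponent $O(\nu)$ obtained in Section 5.1 for $S=1$ is therefore optimal.
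* They satisfy $f_0(x)-\mathrm{OPT}\ge\frac14\min\{\|x-v\|_2^2,a^2\}\ge\frac M{1600}\operatorname{dist}(x,v)^2$, so $\kappa=1600\sqrt M$. The setting of Theorem 4 thus requires $2^{\Omega(\kappa^2)}$ calls.
* Their factors are also 1-Lipschitz in the $\ell_\infty$-norm, $\mathcal Z$ is the unit ball of that norm, and $\varepsilon/L$ is constant. Hence $R$ cannot be replaced by the radius of $\mathcal Z$ in an arbitrary norm.

### 6.2. Explicit instances

The exponent is not an artifact of the oracle model. The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It states that, for some constant $c>0$, no algorithm running in time $O(2^{cN})$ distinguishes satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

By the linear-size reductions of Papadimitriou and Yannakakis (1991), Gap-ETH implies the following. There are positive constants $\bar d$, $\varepsilon_0$ and $c_0$ such that no algorithm running in time $O(2^{c_0D})$ approximates the maximum cut within $\varepsilon_0D$ in all graphs with $D$ vertices and degrees at most $\bar d$.

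**Theorem 6.** *Assume Gap-ETH. There is a constant $c>0$ with the following property. For every sufficiently large fixed $\nu$, no algorithm running in time $O(\mathrm{size}^{c\nu})$ finds an $\varepsilon$-solution of every explicit bilinear program over a polytope with $(LR/\varepsilon)^2\le\nu$ in the Euclidean case.*

*Proof.* Put $\varepsilon_1=\varepsilon_0/\bar d$ and $M=\lfloor\varepsilon_1^2\nu\rfloor\ge1$. Take a large graph with degrees at most $\bar d$. Add fewer than $M$ isolated vertices, so that it has $D=Mb$ vertices. Let $A$ be its Laplacian divided by $2\bar d$. Then $0\preceq A\preceq I$, and the maximum of $z^\top Az$ over the cube is $2/\bar d$ times the maximum cut.

Use the polytope (9), written with auxiliary variables for the absolute values. In (10), replace $z^{(i)}$ by $(Az)^{(i)}$, and take $c_{00}=0$. The objective is then $-z^\top Az$, and the second factors remain 1-Lipschitz. For $\varepsilon=\varepsilon_1D$ we have $(LR/\varepsilon)^2=M/\varepsilon_1^2\le\nu$. An $\varepsilon$-solution determines the maximum cut within $\varepsilon_0D/2$, which suffices for the original graph.

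The instance has size $2^{O(D/M)}\operatorname{poly}(D)$. Since $\nu/M\le2/\varepsilon_1^2$, the assumed algorithm takes time $2^{O(cD/\varepsilon_1^2)}\operatorname{poly}(D)$. The constant in the exponent does not depend on $\nu$. For small $c$, this is a contradiction. □

## 7. Known and new guarantees obtained via the hierarchy

### 7.1. Norm maximization and bimatrix games

Consider maximizing $\|\sum_ia_iY_i\|_q$ over a compact convex subset of $\Delta_m$, where $2\le q<\infty$ and $\|Y_i\|_q\le1$. This is a bilinear problem in which $z$ lies in the unit ball of the dual norm $\|\cdot\|_{q'}$. The function $\psi(z)=\frac{q-1}2\|z\|_{q'}^2$ gives $L=1$ and $R^2=q-1$. Level $\lceil(q-1)/\varepsilon^2\rceil$ therefore suffices, which matches the exponent that Brandão and Harrow (2015) obtain by sampling.

For an $m\times n$ bimatrix game with payoffs in $[-1,1]$, use the bilinear formulation in Barman (2015), with the entropy as $\psi$. Then $L=2$ and $R^2=2\ln n$. This recovers the quasi-polynomial bound of Lipton et al. (2003).

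### 7.2. Coupled constraints and bilinear matrix inequalities

The proofs of Theorems 1–4 use the functions $f_k$ only through $g$, $F$ and Lemma 2. They therefore apply to

$$
g(x)=\lambda_{\max}\Big(A_0(x)+\sum_i\ell_i(x)A_i(Bx)\Big),
$$

where the $A_i$ are affine maps into symmetric matrices, and $A_1,\dots,A_m$ are 1-Lipschitz in the operator norm. Indeed, $g$ is a maximum of SLC functions indexed by unit vectors, and $F$ is the largest eigenvalue of an affine matrix function. Level $r$ minimizes the violation of the bilinear matrix inequality to within $LR/\sqrt r$, whatever the order of the matrices.

Systems of bilinear equations, with the residual measured in any norm, are handled in the same way. This gives a finite rate for constraints that couple two convex bodies, the case left open by Zeiss et al. (2026). Our hierarchy differs from theirs, and it bounds the violation rather than producing an exactly feasible point.

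### 7.3. Decision-dependent probabilities

In Example 2, let $\mathcal X$ have Euclidean radius $R$. Level $\lceil(GR/\varepsilon)^2\rceil$ returns a feasible decision whose expected cost is within $\varepsilon$ of the global minimum. The level depends neither on the dimension nor on the sensitivity of the probabilities. It equals, up to rounding, the classical number of subgradient steps needed when the probabilities are fixed and the problem is convex.

## 8. Discussion and conclusion

For SLC problems with Lipschitz convex factors, the exponent of the complexity is governed by $(LR/\varepsilon)^2$ once the dimension is large. A partial RPT relaxation achieves this exponent, either through a hierarchy or through branching on its dual multipliers. In the Euclidean oracle model, no method does better by more than a constant factor in the exponent.

The results have limitations. The errors are additive, and nonconvex constraints are satisfied only approximately. The parameters $L$ and $R$ may themselves grow with the dimension, as they do for general quadratic problems over a box. Our upper bounds count convex problems or oracle calls, and we have not carried out numerical experiments.

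Two questions seem natural. The first is how Algorithm 1 compares in practice with eigenvector branching, once it is combined with pruning and the additional constraints of Remark 1. The second is how to choose, among the many SLC representations of a function, one that minimizes $LR$.

## References

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. arXiv:1406.2296, 2015.

M. Berta, F. Borderi, O. Fawzi, and V. B. Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. *Mathematical Programming*, 194, 2022.

D. Bertsimas, D. de Moor, D. den Hertog, T. Koukouvinos, and J. Zhen. A novel algorithm for a broad class of nonconvex optimization problems. Manuscript, (a).

D. Bertsimas, D. den Hertog, and T. Koukouvinos. A novel exact approach to polynomial optimization. arXiv:2507.02120, 2025.

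I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 2002.

F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

F. G. S. L. Brandão and A. W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.

A. Deligkas, J. Fearnley, T. Melissourgos, and P. G. Spirakis. Approximating the existential theory of the reals. *Journal of Computer and System Sciences*, 125, 2022.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *ACM Conference on Electronic Commerce*, 2003.

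P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141, 2013.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

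S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 1992.

J. A. Zeiss, G. Koßmann, R. Schwonnek, and M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.
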